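# Under ETH, the dual function of the spherical constraint is harder to evaluate than max-cut

Claude

*Autonomous unpublished manuscript*

**Abstract** Malick rewrote the Boolean constraints of a quadratic program in $n$ variables as one spherical constraint on correlation matrices, and proved that dualizing it leaves no gap. The gap is closed by negative multipliers. We determine the worst-case cost of evaluating the dual function to within 1, when the data and the negative multiplier are integers written in binary. Assuming the Exponential Time Hypothesis (ETH), and up to a polynomial in the input length, this cost is $n^{\Theta(n)}$ for max-cut with positive weights and $2^{\Theta(n^2)}$ for feasible problems with equality constraints. By comparison, enumeration solves the Boolean problem itself in time $2^n$. With no complexity assumption, the same two expressions give the largest number of connected components of a superlevel set of the Lagrangian.

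**Keywords** Spherical constraint · Lagrangian duality · Max-cut · Exponential Time Hypothesis

## 1 Introduction, motivations

The purpose of Lagrangian relaxation is to exchange a hard problem for easier subproblems. Malick [11] observed that a correlation matrix of order $n$ has rank one exactly when its Frobenius norm is $n$, and he dualized this *spherical constraint*. The dual function $v$ gives the SDP bound at $\alpha=0$. For $\alpha>0$ it gives weaker least-squares bounds, developed further in [12]. As $\alpha\to-\infty$ it tends to the Boolean optimum. Negative multipliers are set aside in [11], because concave minimization is NP-hard in general.

NP-hardness does not say how the subproblem compares with the Boolean problem, which has only $2^n$ candidates. We show that under ETH the subproblem is strictly harder, and we give algorithms that match the lower bounds up to a constant in the exponent. Polynomial factors in the input length are omitted in the following table.

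| | Solving the Boolean problem | Evaluating $v(\alpha)$, $\alpha<0$ (lower bounds under ETH) |
|---|---|---|
| Max-cut | at most $2^n$ | $n^{\Theta(n)}$ |
| Equality constraints | at most $2^n$ | $2^{\Theta(n^2)}$ |

The lower bounds use weights and multipliers with polynomially many digits, hence of exponential magnitude. They concern the value at a prescribed multiplier. The infimum of $v$ is the Boolean optimum, which enumeration provides.

The earlier lower bounds that we know of come from Boolean questions: solving max-cut, or recognizing that its SDP relaxation is exact [3,10]. These questions can be decided in time $2^{O(n)}$, so they cannot separate the two columns of the table. Exact penalties for the rank-one constraint are studied in [4,15], with the aim of recovering Boolean solutions. On the algorithmic side, the rank bound for extreme points [13] and general real algebraic methods [2] evaluate $v$ for max-cut in time $2^{O(n^{3/2})}$. Bounds of the form $n^{\Omega(n)}$ under ETH are known for discrete problems such as graph homomorphism [6]. In our problem the large alphabet has to be created by the Frobenius norm itself.

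Section 2 gives the algorithms. Section 3 shows that the Lagrangian can simulate certain systems of equations on vectors. Section 4 builds two hard systems and derives the lower bounds.

### 1.1 The dual function

The Frobenius product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For vectors we write $u\cdot u'$ and $|u|$, and $e$ is the all-ones vector. Let $\mathcal C_n$ be the set of correlation matrices, that is, of Gram matrices of $n$ unit vectors. For the problem

$$\max\{x^\top Qx:\ x^\top Q_jx=0\ (j=1,\dots,m),\ x\in\{-1,1\}^n\},\tag{1}$$

let $\mathcal C'=\{X\in\mathcal C_n:\langle Q_j,X\rangle=0\text{ for all }j\}$, assumed nonempty. The Lagrangian and the dual function of [11] are

$$L(X,\alpha)=\langle Q,X\rangle-\frac\alpha2(\|X\|^2-n^2),\qquad v(\alpha)=\max_{X\in\mathcal C'}L(X,\alpha).$$

If $m=0$, $Q_{ii}=0$ and $Q_{ij}<0$ for $i\ne j$, then (1) is max-cut with positive weights $-Q_{ij}$.

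By *evaluating $v$* we mean the following task: given integer matrices $Q,Q_j$ and an integer $\alpha<0$, of total bit length $\ell$, return a number within 1 of $v(\alpha)$.

### 1.2 Complexity conventions

ETH asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{cN})$. We use one standard consequence, which follows from the sparsification lemma [9] and the textbook reduction to Subset Sum [5].

> Under ETH there is $c_0>0$ such that Subset Sum, with $N$ nonnegative integers of $O(N)$ bits, cannot be decided in time $2^{c_0N}N^{O(1)}$.

Our constructions choose small parameters one after another. We write $O^*(t)$ for a quantity bounded in absolute value by $2^{\mathrm{poly}(\ell')}t$, where $\ell'$ is the bit length of the data fixed *before* the current parameter. Each parameter can then be taken of the form $2^{-\mathrm{poly}(\ell')}$, or its inverse if it has to be large. All constructions therefore run in polynomial time.

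## 2 An algorithm for negative multipliers

The Lagrangian is quartic in a factor $V$ of $X=VV^\top$. However, it can be replaced by a polynomial in only $n+1$ quadratic forms. For $V\in\mathbb R^{n\times n}$ with columns $V_1,\dots,V_n$, set

$$f(V)=\operatorname{trace}(V^\top QV)-\frac\alpha2\Big(\sum_a|V_a|^4-n^2\Big).$$

**Lemma 1** (Orthogonal columns) *For $\alpha<0$ and $X\succeq0$, we have $L(X,\alpha)=\max\{f(V):VV^\top=X\}$.*

*Proof* The numbers $|V_a|^2$ are the diagonal entries of $V^\top V$, so $\sum_a|V_a|^4\le\|V^\top V\|^2=\|X\|^2$. Equality holds when the columns are orthogonal, and the spectral decomposition of $X$ provides such a factor. □

We use the following theorem of Grigoriev and Pasechnik [8], which extends work of Barvinok [1]. Let $\mathcal Q:\mathbb R^N\to\mathbb R^k$ be quadratic and let $P$ be a polynomial of degree $d$. Then the zero set of $P\circ\mathcal Q$ has at most $(dN)^{O(k)}$ connected components. For integer data, its emptiness can be decided in time $(dN)^{O(k)}$ times a polynomial in the bit length.

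The general bounds for a polynomial of degree $d$ in $N$ variables are the same with $d^{O(N)}$ in place of $(dN)^{O(k)}$ [2].

**Theorem 1** (Upper bounds) *Let $T=\min\{n^{O(n+m)},2^{O(n^2)}\}$. The function $v$ can be evaluated in time $T\ell^{O(1)}$. For $\alpha<0$, every set $\{X\in\mathcal C':L(X,\alpha)\ge c\}$ has at most $T$ connected components.*

*Proof* Let $Z_c$ be the set of $(V,s)\in\mathbb R^{n\times n}\times\mathbb R$ such that the rows of $V$ are unit vectors, $\operatorname{trace}(V^\top Q_jV)=0$ for all $j$, and $f(V)=c+s^2$. By Lemma 1, the superlevel set is the image of $Z_c$ under $(V,s)\mapsto VV^\top$.

Summing squares, we write $Z_c$ as the zero set of a polynomial of degree 4 in $2n+m+1$ quadratic forms. These are the squared norms of the rows and columns, the forms $\operatorname{trace}(V^\top Q_jV)$, and $\operatorname{trace}(V^\top QV)-s^2$. The same polynomial has degree 8 in the $n^2+1$ variables. The results just quoted bound the number of components and decide whether $v(\alpha)\ge c$. A binary search on the integer $c$ concludes. □

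## 3 Vector systems and their lifting

### 3.1 Vector systems

Let $H$ be a real Hilbert space with orthonormal basis $g_0,g_1,\dots$. Fix integers $0\le\kappa_0,\dots,\kappa_r<\kappa$, written in unary, and define the operator $K$ by

$$Kg_a=\kappa_ag_a\quad(a\le r),\qquad Kg_a=\kappa g_a\quad(a>r).$$

The unknowns are $w_1,\dots,w_k\in H$. A *product* is an expression $u\cdot u'$, where $u$ and $u'$ are rational linear combinations of $w_1,\dots,w_k,g_0,\dots,g_r$. A *form* is a rational linear combination of products. Constants are forms, since $g_0\cdot g_0=1$.

A *vector system* is

$$F_1(w)=\dots=F_s(w)=0,\qquad\sum_jw_j\cdot Kw_j\le F_0(w),\tag{2}$$

where the $F_i$ are forms and $F_1=\sum_j|w_j|^2-B$ for some $B>0$. We call $F_1=0$ the *normalization*. A *$\delta$-solution* satisfies each relation of (2) up to an error $\delta$. We denote by $\pi$ the total number of products in $F_1,\dots,F_s$, and we put $A=\sum_{a\le r}(\kappa-\kappa_a)$.

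The point of the definition is that $w_j\cdot Kw_j$ involves many coordinates of $w_j$, yet does not count in $\pi$. The Frobenius norm will supply these terms.

Given a linear map $\Gamma$, we say that a matrix $X$ *represents* $w$ if $\Gamma(X)$ is entrywise within $\delta$ of the Gram matrix of $(w_1,\dots,w_k,g_0,\dots,g_r)$.

**Theorem 2** (Simulation) *From a vector system and a rational $\delta\in(0,1)$, one can compute in polynomial time an integer instance of (1), an integer $\alpha<0$, a rational $c$ and a linear map $\Gamma$ such that:*

1. *every solution is represented by some $X\in\mathcal C'$ with $L(X,\alpha)\ge c+2$;*
2. *every $X\in\mathcal C'$ with $L(X,\alpha)\ge c-2$ represents a $\delta$-solution.*

*The instance can be taken of either of two kinds:*

- (a) *max-cut with positive weights, and $n=O(k+\pi+A^2)$;*
- (b) *a problem for which $x=e$ is feasible, and $n=O(k+A)$.*

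The proof occupies the next two subsections.

### 3.2 Lifting into correlation matrices

A *measurement* is a function $Y\mapsto a^\top Ya$, that is, the squared norm of a linear combination of the Gram vectors of $Y$.

**Lemma 2** (Lifting) *Let $d=1+A+2k$. One can compute a function $\Phi$ equal to $\|Y\|^2$ plus an affine function, linear maps $G$ and $\Gamma$, and rationals $\gamma,\varepsilon\in(0,1)$ such that:*

1. *every solution is represented by some $Y\in\mathcal C_d$ with $G(Y)=0$ and $\Phi(Y)\ge-\gamma$;*
2. *every $Y\in\mathcal C_d$ with $|G(Y)|\le\varepsilon$ and $\Phi(Y)\ge-3\gamma$ represents a $\delta$-solution.*

*The components of $G$ are linear combinations of $O(\pi+A^2)$ measurements in total.*

*Proof* Name the Gram vectors of $Y$ as follows: a *pole* $o$; $\kappa-\kappa_a$ *anchors* for each $a\le r$, the first of which is called $g_a$; and vectors $x_j^\pm$ for $j\le k$. For a small $\theta>0$, define $w_j$ and $h_j$ by

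$$x_j^\pm=o+h_j\pm\theta w_j.$$

The Gram matrix $\Gamma(Y)$ of $(w,g)$ is linear in $Y$, and so is every form.

The equations $G(Y)=0$ are of two types. The first are $F_1=\dots=F_s=0$. The second prescribe the Gram matrix of the pole and the anchors: $o,g_0,\dots,g_r$ are orthonormal, and all anchors of index $a$ equal $g_a$. By polarization, each product costs two measurements.

Suppose that the equations of the second type hold. Embed the vectors isometrically in $H$, respecting the names $g_a$. The anchors contribute through

$$\sum_{a\le r}(\kappa-\kappa_a)(g_a\cdot x)^2=x\cdot(\kappa I-K)x,$$

and $(\kappa I-K)o=0$. For unit vectors we also have $(x\cdot x')^2=2x\cdot x'-1+\frac14|x-x'|^4$. Hence

$$\|Y\|^2=(\text{affine in }Y)-4\theta^2\sum_jw_j\cdot Kw_j+E,$$

where

$$E=4\sum_jh_j\cdot(\kappa I-K)h_j+\frac14\sum_{x,x'}|x-x'|^4\ \ge0,$$

and $x,x'$ range over $o$ and the $x_j^\pm$. We can therefore choose the affine part of $\Phi$, with coefficients $O^*(1/\theta)$, so that

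$$\Phi(Y)=4\theta^2\Big(F_0(w)-\sum_jw_j\cdot Kw_j\Big)-\frac1\theta\sum_j|h_j|^2+E.\tag{3}$$

Put $\gamma=\delta\theta^2$ and $\varepsilon=\theta^{10}$.

Given a solution $w$, take $o$ orthogonal to $w_1,\dots,w_k,g_0,\dots,g_r$, and set

$$x_j^\pm=\sqrt{1-\theta^2|w_j|^2}\;o\pm\theta w_j.$$

Then $G(Y)=0$ and $|h_j|=O^*(\theta^2)$. By (3), $\Phi(Y)\ge-O^*(\theta^3)\ge-\gamma$.

Conversely, let $Y$ be as in statement 2. The normalization gives $|w_j|=O^*(1)$. Orthonormalize $o,g_0,\dots,g_r$ and replace each anchor by its $g_a$. This moves each of these vectors by $O^*(\theta^5)$. It leaves the $w_j$ unchanged, changes the forms and $\Gamma(Y)$ by $O^*(\theta^5)$, and changes $\Phi$ by $O^*(\theta^4)$.

Now (3) applies. Since $|h_j|\le2$, we have $E=O^*(\theta^4+\sum_j|h_j|^2)$. For small $\theta$, the last two terms of (3) therefore add up to at most $O^*(\theta^4)$. Thus

$$\sum_jw_j\cdot Kw_j\le F_0(w)+\tfrac34\delta+O^*(\theta^2),$$

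and $w$ is a $\delta$-solution. □

### 3.3 Removing the constraints

Max-cut has no constraint besides $\operatorname{diag}(X)=e$. The next lemma imposes $G(Y)=0$ through the objective, using a constant number of vertices per measurement.

**Lemma 3** (Penalization) *In the setting of Lemma 2, one can compute a set $\mathcal C'\subset\mathcal C_n$ and a rational function $\Psi(X)=\lambda\|X\|^2+\langle Q^0,X\rangle+c'$, with $\lambda>0$, such that the following hold, where $Y$ is the leading $d\times d$ block of $X$:*

1. *every $Y\in\mathcal C_d$ with $G(Y)=0$ extends to some $X\in\mathcal C'$ with $\Psi(X)\ge\Phi(Y)-\gamma/2$;*
2. *if $X\in\mathcal C'$ and $\Psi(X)\ge-\frac52\gamma$, then $|G(Y)|\le\varepsilon$ and $\Phi(Y)\ge-3\gamma$.*

*One can arrange either of the following:*

- (a) *$\mathcal C'=\mathcal C_n$, the off-diagonal entries of $Q^0$ are negative, and $n=O(k+\pi+A^2)$;*
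- (b) *$\mathcal C'$ is defined by linear equations, $ee^\top\in\mathcal C'$, and $n=d+2$.*

*Proof of* (a). Write $G_i(Y)=\sum_{j\le t}c_{ij}|u_j|^2$, where the $u_j$ are linear combinations of the Gram vectors of $Y$. Include these $d$ vectors themselves among the $u_j$. Fix $M$ with $M\varepsilon^2\ge3+\max_{\mathcal C_d}|\Phi|$.

Add unit vectors $o'$ and $z_j^\pm$ for $j\le t$, and write $z_j^\pm=p_j\pm q_j$. Then

$$p_j\cdot q_j=0,\qquad|p_j|^2+|q_j|^2=1.\tag{4}$$

For a small $\tau>0$, define

$$\begin{aligned}\Psi_0(X)={}&\Phi(Y)-\|Y\|^2+\|X\|^2-(2t+1)^2\\&-\tau^{-3}\sum_j\big(|p_j-o'|^2+|q_j-\tau u_j|^2\big)-M\sum_i\Big|2\tau^{-2}\sum_jc_{ij}(o'-p_j)\Big|^2.\end{aligned}$$

This is $\|X\|^2$ plus an affine function of $X$.

If $G(Y)=0$, take $o'$ orthogonal to the Gram vectors of $Y$, and set $q_j=\tau u_j$ and $p_j=\sqrt{1-\tau^2|u_j|^2}\,o'$. Then $2\tau^{-2}(o'-p_j)=(|u_j|^2+O^*(\tau^2))o'$, so $\Psi_0(X)=\Phi(Y)+O^*(\tau)$.

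Conversely, suppose that $\Psi_0(X)\ge-3$. The penalties are then $O^*(1)$, so $|p_j-o'|$ and $|q_j-\tau u_j|$ are $O^*(\tau^{3/2})$. The first identity of (4) gives $o'\cdot u_j=O^*(\tau^{1/2})$. Thus all $2t+1$ new vectors are close to $o'$, which is almost orthogonal to the old vectors, and

$$\|X\|^2=\|Y\|^2+(2t+1)^2+O^*(\tau^{1/2}).$$

The second identity of (4) gives

$$2(o'-p_j)\cdot o'=|q_j|^2+|p_j-o'|^2=\tau^2\big(|u_j|^2+O^*(\tau^{1/2})\big).$$

Projecting the vectors in the last penalty onto $o'$, we obtain

$$\Psi_0(X)\le\Phi(Y)-M|G(Y)|^2+O^*(\tau^{1/2}).\tag{5}$$

It remains to fix the signs of the weights. Let $x_i$ be the Gram vectors of $X$. Add a unit vector $x_i'$ for each of them, and let $\widehat X$ be the enlarged Gram matrix. Put

$$\Psi(\widehat X)=\Psi_0(X)-\|X\|^2+\tfrac14\|\widehat X\|^2-M'\sum_i|x_i+x_i'|^2-M'\Big|\sum_i(x_i+x_i')\Big|^2.$$

The last term is $-M'\langle ee^\top,\widehat X\rangle$, so all off-diagonal coefficients are negative for large $M'$. When $x_i'=-x_i$ for all $i$, we have $\Psi(\widehat X)=\Psi_0(X)$, which proves statement 1. In general,

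$$\tfrac14\|\widehat X\|^2-\|X\|^2=O^*\big(\max_i|x_i+x_i'|\big),$$

whence $\Psi(\widehat X)\le\Psi_0(X)+O^*(1/M')$.

Take $\tau$ small, then $M'$ large. If $\Psi\ge-\frac52\gamma$, then (5) gives $\Phi(Y)-M|G(Y)|^2\ge-3\gamma$. Statement 2 follows from the choice of $M$.

*Proof of* (b). Let $n=d+2$. Let $G'(X)$ list the components of $G(Y)$ and the entries of the off-diagonal $d\times2$ block of $X$. Put $\nu(X)=(1+X_{n-1,n})/2\ge0$. Define $\mathcal C'$ by

$$G'(X)=\nu(X)\,G'(ee^\top).$$

These equations hold at $ee^\top$, and they are made homogeneous using $X_{11}=1$. For a large $M$, set

$$\Psi(X)=\Phi(Y)-\|Y\|^2+\|X\|^2-4-M\nu(X).$$

If $G(Y)=0$, append two opposite unit vectors orthogonal to the others. This gives $X\in\mathcal C'$ with $\Psi(X)=\Phi(Y)$.

Conversely, $\Psi(X)\ge-3$ forces $\nu(X)=O^*(1/M)$. Hence $|G'(X)|=O^*(1/M)$ and $\Psi(X)\le\Phi(Y)+O^*(1/M)$. Statement 2 follows. □

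*Proof of Theorem 2* Apply Lemmas 2 and 3, and absorb the diagonal of $Q^0$ into $c'$. Choose an integer $T\ge4/\gamma$ that clears the denominators of $\lambda$ and $Q^0$. Set $Q=TQ^0$ and $\alpha=-2T\lambda$, and scale the equations of $\mathcal C'$ to have integer coefficients.

Then $L(\cdot,\alpha)=T\Psi+c''$ for a known constant $c''$. Take $c=c''-2T\gamma$. The inequality $\Psi\ge-\frac32\gamma$ implies $L\ge c+2$, and $L\ge c-2$ implies $\Psi\ge-\frac52\gamma$. □

## 4 Lower bounds

### 4.1 Case of max-cut

A Boolean variable stores one bit. We show that a constant number of vectors can store one of $D$ prescribed values, where $D$ may be a small power of $n$. The mechanism is that maximizing over a vector produces a rational function with one pole for each eigenvalue of $K$.

**Lemma 4** (Selection from lists) *Let $\Sigma_1,\dots,\Sigma_h$ be lists of $D$ nonnegative integers each. One can compute in polynomial time a rational $\delta\in(0,\frac14)$ and a vector system, with $k+\pi=O(h)$ and $A=O(D^3)$, whose unknowns include vectors $\hat\sigma_1,\dots,\hat\sigma_h$ such that:*

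1. *for every choice of $\mu_i\in\Sigma_i$, some solution has $|\hat\sigma_i|^2=\mu_i$ for all $i$;*
2. *in every $\delta$-solution, each $|\hat\sigma_i|^2$ is within $1/(4h)$ of $\Sigma_i$.*

*Proof* Take $r=2D$, $\kappa_a=a^2$ and $\kappa=r^2+1$. Then $Kg_0=0$, and $K\succeq I$ on $g_0^\perp$. Expand in partial fractions:

$$R_i(\mu)=\frac{\prod_{\nu\in\Sigma_i}(\mu-\nu)^2}{\prod_{a=1}^r(\mu+a^2)}=1-\sum_{a=1}^r\frac{\beta_{ia}}{\mu+a^2}.$$

On $[0,\infty)$ the function $R_i$ is nonnegative and vanishes exactly on $\Sigma_i$. Define rational vectors

$$p_i=\sum_{a=1}^r\frac{\beta_{ia}+1}2\,g_a,\qquad q_i=\sum_{a=1}^r\frac{\beta_{ia}-1}{2a}\,g_a,$$

whose coordinates satisfy $p_{ia}^2-a^2q_{ia}^2=\beta_{ia}$. For $\sigma\in\mathbb R$ and $u,u'\in H$, let

$$J_i(\sigma,u,u')=2p_i\cdot u+2\sigma q_i\cdot u'-u\cdot(K+\sigma^2I)u-u'\cdot(K+\sigma^2I)u'-1-|q_i|^2.$$

Maximizing coordinate by coordinate gives

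$$\max_{u,u'}J_i(\sigma,u,u')=\sum_{a=1}^r\frac{p_{ia}^2+\sigma^2q_{ia}^2}{\sigma^2+a^2}-1-|q_i|^2=-R_i(\sigma^2).\tag{6}$$

The maximum is attained at $u_a=p_{ia}/(\sigma^2+a^2)$ and $u'_a=\sigma q_{ia}/(\sigma^2+a^2)$, the other coordinates being zero.

We now express $\sum_iJ_i\ge0$ as a vector system. Let $\eta>0$ be small. The unknowns are the scaled vectors $\eta u_i$ and $\eta u_i'$, together with *carriers* $\hat\sigma_i,\hat\mu_i,\hat\rho_i,\hat\omega_i$ and one more carrier $\hat z$. Besides the normalization, the equations are

$$\hat\mu_i\cdot g_0=|\hat\sigma_i|^2,\qquad\hat\rho_i\cdot g_0=|u_i|^2+|u_i'|^2,\qquad\hat\omega_i\cdot g_0=q_i\cdot u_i'.\tag{7}$$

The right-hand side of the inequality in (2) is

$$F_0=\eta^2\sum_i\big(2p_i\cdot u_i+2\hat\sigma_i\cdot\hat\omega_i-\hat\mu_i\cdot\hat\rho_i-1-|q_i|^2\big).$$

Given $\mu_i\in\Sigma_i$, take $\hat\sigma_i=\sqrt{\mu_i}\,g_0$, and take for $u_i,u_i'$ the maximizers in (6). Take the carriers $\hat\mu_i,\hat\rho_i,\hat\omega_i$ parallel to $g_0$, as determined by (7). All these vectors have norm $O^*(1)$. We can thus fix $B=O^*(1)$, independently of $\eta$ and of the choice of the $\mu_i$, so that some $\hat z$ parallel to $g_0$ completes the normalization. By (6), the inequality of (2) holds with equality. This proves statement 1.

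Put $\delta=\eta^3$ and consider a $\delta$-solution. The carriers have norm $O^*(1)$ by the normalization, and so do $u_i,u_i'$ by (7). Hence $F_0=O^*(\eta^2)$, and the inequality of (2) places every carrier within $O^*(\eta)$ of the line $\mathbb Rg_0$.

Set $\sigma_i=\hat\sigma_i\cdot g_0$. Then (7) gives

$$\hat\sigma_i\cdot\hat\omega_i=\sigma_iq_i\cdot u_i'+O^*(\eta),\qquad\hat\mu_i\cdot\hat\rho_i=\sigma_i^2(|u_i|^2+|u_i'|^2)+O^*(\eta).$$

Drop the nonnegative carrier terms from the left of the inequality in (2), and divide by $\eta^2$. With (6), we get

$$\sum_iR_i(\sigma_i^2)\le-\sum_iJ_i(\sigma_i,u_i,u_i')\le O^*(\eta).$$

The denominator of $R_i(\sigma_i^2)$ is $O^*(1)$, so $\operatorname{dist}(\sigma_i^2,\Sigma_i)^r=O^*(\eta)$. Since $(8h)^r=O^*(1)$ and $|\hat\sigma_i|^2=\sigma_i^2+O^*(\eta)$, statement 2 follows for small $\eta$. □

**Theorem 3** (Max-cut) *Under ETH, there is $c>0$ such that $v$ cannot be evaluated in time $n^{cn}\ell^{O(1)}$, even for max-cut with positive weights.*

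*Proof* Take a Subset Sum instance with $N$ items and target $b$. We group the items, as in the usual hardness proofs for $k$-SUM [14]. Let $q=\lceil\frac17\log_2N\rceil$ and split the items into $h=\lceil N/q\rceil$ groups of size $q$, padding with zeros. Let $\Sigma_i$ list the $D=2^q$ subset sums of group $i$.

Add the equation $\sum_i|\hat\sigma_i|^2=b$ to the system of Lemma 4. If the instance is solvable, the system has a solution. Conversely, a $\delta$-solution yields integers $\mu_i\in\Sigma_i$ with $|\sum_i\mu_i-b|\le\frac14+\delta<1$, so the instance is solvable.

By Theorem 2(a), one evaluation of $v$ decides the instance. It has $\ell=N^{O(1)}$ and

$$n=O(h+D^6)=O(N/\log N).$$

Thus $n^{cn}=2^{O(cN)}$, which contradicts ETH when $c$ is small. □

### 4.2 Case of equality constraints

With inequality constraints, a bound $2^{\Omega(n^2)}$ would be easy: one could cut out a small cube of dimension $n(n-1)/2$ around the identity matrix. With equalities alone, the only inequality available is $X\succeq0$, and it must produce $\Omega(n^2)$ independent binary choices. We obtain them from Strassen's degeneration of matrix multiplication to independent scalar products [16], which is the source of the weights $s_{ij}$ below.

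**Lemma 5** (Quadratically many signs) *Let $a\in\mathbb Z^{p\times p}$ and $b\in\mathbb Z$. One can compute in polynomial time a vector system with $k+A=O(p)$ and a rational $\delta\in(0,1)$ with the following properties. There are $p^2$ designated coordinates $y_{ij}$ of the unknowns such that:*

1. *every $\xi\in\{-1,1\}^{p\times p}$ with $\sum a_{ij}\xi_{ij}=b$ is the sign pattern of $y$ in some solution;*
2. *in every $\delta$-solution, $|y_{ij}|>\delta$ for all $i,j$, and the sign pattern $\xi$ of $y$ satisfies $\sum a_{ij}\xi_{ij}=b$.*

*Proof* Take $r=2p-1$, all $\kappa_a=0$, $\kappa=1$ and $F_0=0$. The inequality of (2) then says that the unknowns lie in the span of $g_0,\dots,g_r$. The unknowns are $U_1,\dots,U_p$, $W_1,\dots,W_p$, $z$ and $z'$, and $B=1/4$.

For a small $\eta>0$, put

$$s_{ij}=\eta^{(i+j)^2},\qquad y_{ij}=U_i\cdot g_{p+j-i},\qquad x_{ij}=y_{ij}/s_{ij}.$$

We impose $W_j\cdot g_{p+j-i}=y_{ij}$, and we require all the remaining coordinates of $U_i$ and $W_j$ along $g_0,\dots,g_r$ to vanish. The last equations are

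$$U_i\cdot W_j=s_{ij}^2\quad(1\le i,j\le p),\qquad z\cdot g_0=\sum a_{ij}x_{ij}-b.\tag{8}$$

Suppose that the vectors lie in the span of $g_0,\dots,g_r$ and satisfy the coordinate equations. Since $s_{i,j+t}\,s_{i-t,j}=\eta^{2t^2}s_{ij}^2$, we have

$$U_i\cdot W_j=s_{ij}^2\big(x_{ij}^2+E_{ij}(x)\big),\qquad E_{ij}(x)=\sum_{t\ne0}\eta^{2t^2}x_{i,j+t}\,x_{i-t,j},\tag{9}$$

where the sum runs over indices in range. Note that $|E_{ij}(x)|\le p\eta^2\|x\|_\infty^2$.

Let $\xi$ be as in statement 1. The map $x\mapsto\big(\xi_{ij}\sqrt{1-E_{ij}(x)}\big)_{ij}$ sends the cube $\|x\|_\infty\le2$ into itself. By Brouwer's theorem it has a fixed point $x$, and $x=\xi+O^*(\eta^2)$. This point defines vectors $U_i,W_j$ of norm $O^*(\eta^4)$ that satisfy the first equations of (8). Take $z=(\sum a_{ij}x_{ij}-b)g_0$, which has norm $O^*(\eta^2)$. Complete the normalization with $z'$ parallel to $g_0$.

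Conversely, put $\delta=\eta^2s_{pp}^2$. In a $\delta$-solution all vectors have norm at most 1, and their components outside the span have squared norm at most $\delta$. So (9) holds up to an error $O^*(\delta)$, and

$$x_{ij}^2+E_{ij}(x)=1+O^*(\eta^2).$$

At an entry of largest modulus, this gives $\|x\|_\infty\le2$. It follows that $x=\xi+O^*(\eta^2)$ for a sign matrix $\xi$, and in particular $|y_{ij}|>\delta$. Finally $|z|^2\le\frac14+\delta$, so (8) gives

$$\Big|\sum a_{ij}\xi_{ij}-b\Big|\le\tfrac12+O^*(\eta^2)<1.$$

The left-hand side is an integer, hence zero. □

**Theorem 4** (Equality constraints) *Under ETH, there is $c>0$ such that $v$ cannot be evaluated in time $2^{cn^2}\ell^{O(1)}$, even for problems (1) in which $x=e$ is feasible.*

*Proof* Pad a Subset Sum instance with zeros so that it has $N=p^2$ items, and rewrite it in $\pm1$ variables. By Lemma 5 and Theorem 2(b), one evaluation of $v$ decides it, with $n=O(\sqrt N)$ and $\ell=N^{O(1)}$. □

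### 4.3 Superlevel sets of the Lagrangian

For $\alpha\ge0$ the superlevel sets of $L(\cdot,\alpha)$ in $\mathcal C'$ are convex. For $\alpha<0$, they can have far more components than there are Boolean points. The next result does not use ETH.

**Theorem 5** (Number of components) *Over all $\alpha<0$, all levels $c$ and all instances with at most $n$ variables, the largest number of connected components of $\{X\in\mathcal C':L(X,\alpha)\ge c\}$ is $n^{\Theta(n)}$ for max-cut with positive weights. It is $2^{\Theta(n^2)}$ for feasible problems (1).*

*Proof* The upper bounds are in Theorem 1.

For max-cut, apply Lemma 4 with $h$ lists equal to $\{1,\dots,D\}$, where $D=\lfloor h^{1/6}\rfloor$. Theorem 2(a) gives an instance with $O(h)$ vertices. Consider the $h$ entries of $\Gamma(X)$ that correspond to the numbers $|\hat\sigma_i|^2$. On the superlevel set, they lie at max-norm distance less than $1/2$ from a point of $\{1,\dots,D\}^h$, and every such point occurs. That point is constant on each component, so there are at least $D^h=h^{\Omega(h)}$ components.

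For equality constraints, apply Lemma 5 with $a=0$ and $b=0$, and then Theorem 2(b). The entries of $\Gamma(X)$ that correspond to the $y_{ij}$ do not vanish on the superlevel set, and they take all $2^{p^2}$ sign patterns. The instance has $O(p)$ variables. □

Each component contains a local maximizer of $L(\cdot,\alpha)$ on $\mathcal C'$, so the lower bounds also hold for local maximizers. The exponent $n^2$ is the same as in the upper bound of Fawzi and Safey El Din [7] on the number of vertices of a spectrahedral shadow.

## 5 Conclusion

Dualizing the spherical constraint leaves no gap, but under ETH its subproblems can be strictly harder than the problem being relaxed. The Frobenius norm can make $n$ unit vectors choose among $n^{\Omega(n)}$ configurations with no added constraint, and among $2^{\Omega(n^2)}$ with linear equations. In the worst case, no method for evaluating $v$ at negative multipliers can compete with enumerating the Boolean points. The algorithms of Theorem 1 are then optimal, up to the constant in the exponent, for $m=0$ and for unrestricted $m$.

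Two questions remain open. We do not know whether the separation persists when the weights and the multiplier are polynomially bounded. We have also not determined the exact exponent when the number of equations lies strictly between the orders $n$ and $n^2$.

## References

1. Barvinok, A.I.: Feasibility testing for systems of real quadratic equations. Discrete Comput. Geom. **10**, 1–13 (1993)
2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd ed. Springer (2006)
3. Bhardwaj, A.: The complexity of recognizing SDP exactness for the maximum cut problem. arXiv:2609.03508 (2026)
4. Bi, S., Pan, S.: Error bounds for rank constrained optimization problems and applications. arXiv:1603.07070 (2016)
5. Cormen, T.H., Leiserson, C.E., Rivest, R.L., Stein, C.: Introduction to Algorithms, 3rd ed., Sect. 34.5. MIT Press (2009)
6. Cygan, M., Fomin, F.V., Golovnev, A., Kulikov, A.S., Mihajlin, I., Pachocki, J., Socała, A.: Tight lower bounds on graph embedding problems. J. ACM **64**(3) (2017)
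7. Fawzi, H., Safey El Din, M.: A lower bound on the positive semidefinite rank of convex bodies. arXiv:1705.06996 (2017)
8. Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complexity **14**, 20–52 (2005)
9. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
10. Laurent, M., Poljak, S.: On a positive semidefinite relaxation of the cut polytope. Linear Algebra Appl. **223/224**, 439–461 (1995)
11. Malick, J.: The spherical constraint in Boolean quadratic programs. J. Glob. Optim. **39**, 609–622 (2007)
12. Malick, J., Roupin, F.: On the bridge between combinatorial optimization and nonlinear optimization: a family of semidefinite bounds for 0-1 quadratic problems leading to quasi-Newton methods. Math. Program. **140**, 99–124 (2013)
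13. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358 (1998)
14. Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. In: Proc. SODA, pp. 1065–1075 (2010)
15. Qian, Y., Pan, S.: A relaxation approach to UBPPs based on equivalent DC penalized factorized matrix programs. arXiv:2004.12345 (2020)
16. Strassen, V.: Relative bilinear complexity and matrix multiplication. J. Reine Angew. Math. **375/376**, 406–443 (1987)
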